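# A SHORT PROOF OF ANDREWS' ASYMPTOTIC NORMALITY THEOREM FOR SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Andrews (1988) on series estimators of linear functionals of a regression function. The regressors are fixed, the errors are independent and may be heteroskedastic, and the maximal leverage tends to zero. All five parts of the theorem are proved under Andrews' assumptions, with one necessary proviso in the last part made explicit. The only limit theorem used is Lindeberg's.

The proof bounds the variance from below by means of a fixed number of series terms, and needs no eigenvalue bound for the growing design matrix. It also shows that, for bounded series functions, the weaker of Andrews' two approximation rates always suffices under his other assumptions.

## 1. INTRODUCTION

Least squares estimators are weighted sums of the observations, and their asymptotic normality has long been studied from this point of view; see Eicker (1963) and Huber (1973). Andrews (1988, 1991) carried the approach over to nonparametric series regression, where an approximation bias must be controlled as well.¹ His Theorem 1 allows arbitrary fixed regressors, non-identically distributed errors, and vector-valued estimands that change with the sample size.

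Later normality results include those of Newey (1997), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015). These concern iid or stationary regressors, and their proofs contain the additional step of comparing a sample second moment matrix with its population counterpart. Huang (2003) treats pointwise estimation, chiefly by splines. We know of no proof of Andrews' theorem in its full generality other than the original one.

The aim of this paper is to simplify that proof. Two observations account for the saving.

The first concerns the lower bound on the variance. Andrews obtains it from the largest eigenvalue of the whole design matrix. This leads him to separate arguments for designs of full and of deficient rank, and to two different rate requirements on the approximation error. But the least squares weights reproduce the estimand exactly on every included series function. Applying this fact to a *fixed* number of those functions gives a sharper bound in one line, whatever the rank. The cases then merge.

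The second concerns the two sets of primitive conditions in the theorem. Andrews verifies these by an asymptotic analysis of each fixed-dimensional design, with a separate reduction when the limit is singular. That analysis can be omitted. Both implications follow from the definitions and the fact that leverage cannot decrease when a regressor is added.

Several ingredients are borrowed. Controlling the weights by the leverage goes back to Huber (1973). The central limit step, the decomposition of the bias, and the deduction of consistency follow Andrews' plan. He also uses the monotonicity of leverage, in the proof of his Lemma A-3. Our variance bound extends his Comment 7, which covers evaluation at a sample point when the series contains a constant. A population version of the same Cauchy–Schwarz argument appears in Newey (1997), and the weights are a finite sample form of the sieve Riesz representer; see Chen and Pouzo (2015).

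Section 2 sets out the model, states the theorem, and discusses the assumptions. All proofs are in the Appendix, and none relies on a result of Andrews.

## 2. ASYMPTOTIC NORMALITY OF SERIES ESTIMATORS

Section 2.1 fixes the notation. Section 2.2 states the theorem. Section 2.3 draws a consequence of the new proof and records how two of the assumptions are read.

### 2.1. The Model, Estimands, and Estimators

The observations satisfy

$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n, \tag{2.1}$$

with $x_i\in\mathcal X\subset R^d$. The function $g$ and the series functions $z_1,z_2,\dots$ lie in a linear space $\mathcal G$ of functions on $\mathcal X$. The estimand is $\Gamma_n(g)$, where $\Gamma_n:\mathcal G\to R^v$.

Put $Z_k(\cdot)=(z_1(\cdot),\dots,z_k(\cdot))'$. Let $Z_{nk}$ be the $n\times k$ matrix with rows $Z_k(x_i)'$, and let $\gamma_{nk}$ be the $k\times v$ matrix with rows $\Gamma_n(z_s)'$. A non-random number $\kappa_n$ of terms is used, and we write $Z=Z_{n\kappa_n}$ and $\gamma=\gamma_{n\kappa_n}$. The symbols $Y$, $U$, and $f(X)$ denote the $n$-vectors with entries $Y_i$, $U_i$, and $f(x_i)$. With $^+$ denoting the Moore–Penrose inverse, the estimators are

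$$\hat g(\cdot)=Z_{\kappa_n}(\cdot)'(Z'Z)^+Z'Y\quad\text{and}\quad\Gamma_n(\hat g)=\gamma'(Z'Z)^+Z'Y, \tag{2.2}$$

where the second formula uses the linearity of $\Gamma_n$ assumed below.

### 2.2. Assumptions and Results

Let $\sigma_i^2=\operatorname{Var}(U_i)$, $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, $V_n=\operatorname{Var}(\Gamma_n(\hat g))$, and $A_n=V_n^{-1/2}$. The proof shows that $A_n$ exists for $n$ large. Define

$$h_n(k)=\max_{i\le n}\,[Z_{nk}(Z_{nk}'Z_{nk})^+Z_{nk}']_{ii},\qquad S_n(k)=\gamma_{nk}'(Z_{nk}'Z_{nk})^+\gamma_{nk}. \tag{2.3}$$

Thus $h_n(k)$ is the maximal leverage with $k$ terms.

For vectors and matrices, $\|\cdot\|$ is the Euclidean norm. For functions, $\|f\|_q=\sum_{|\lambda|\le q}\sup_{x\in\mathcal X}|D^\lambda f(x)|$, which is taken to be infinite if a derivative fails to exist. Let $\zeta(\cdot)$ be a non-decreasing, possibly infinite, function with $\zeta(s)\ge\sup_{x\in\mathcal X}|z_s(x)|$. When $\kappa_n\to\infty$, let

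$$\kappa^{-1}(k)=\min\{n\ge1:\kappa_m>k\ \ \forall m>n\}. \tag{2.4}$$

Then $\kappa^{-1}(\kappa_n)\ge n$, because $\kappa_m>\kappa_n$ fails at $m=n$.

We call $\Gamma_n$ a *point estimand* if $\Gamma_n(f)=f(x_j)$ for a fixed index $j$ and $z_s(x_j)\ne0$ for some $s$.

**ASSUMPTION A:** The $x_i$ are non-random. The $U_i$ are independent, and (i) $EU_i=0$; (ii) $\underline\sigma^2=\inf_i\sigma_i^2>0$ and $\bar\sigma^2=\sup_i\sigma_i^2<\infty$; (iii) $\sup_iEU_i^21(|U_i|>c)\to0$ as $c\to\infty$.

**ASSUMPTION B:** (i) $\Gamma_n$ is linear. (ii) There are $C_1<\infty$, $\varepsilon>0$, and an integer $q\ge0$ such that, for $n$ large, $\|\Gamma_n(f)\|\le C_1\|f\|_q$ whenever $f\in\mathcal G$ and $\|f\|_q<\varepsilon$. (iii) $\liminf_n\lambda_{\min}(\gamma_{nk_0}'\gamma_{nk_0})>0$ for some $k_0\ge1$.

**ASSUMPTION C:** (i) $\kappa_n\to\infty$. (ii) $h_n(\kappa_n)\to0$. (iii) $Z$ has rank $\kappa_n$ for $n$ large, or $\Gamma_n$ is a point estimand.

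**ASSUMPTION D:** There are vectors $\theta_k\in R^k$ such that $\delta_k=\kappa^{-1}(k)^{1/2}\|g-Z_k'\theta_k\|_q$ satisfies one of the following:

(i) $\zeta(k)<\infty$ for all $k$ and $k^{1/2}\zeta(k)\delta_k\to0$;

(ii) $\delta_k\to0$ and

$$\liminf_n\lambda_{\min}(nS_n(\kappa_n))>0. \tag{M}$$

**ASSUMPTION E:** $S_n(\kappa_n)\to0$.

The last two assumptions use computable ceilings on $\kappa_n$. Fix a positive function $b$ with $b(k)\to0$ as $k\to\infty$, and set

$$\kappa_{bn}=\max\{k:h_n(k)\le b(k)\}, \tag{2.5}$$

$$\kappa^*_{bn}=\max\{k:h_n(k)\le b(k),\ \max_{m\le k}\lambda_{\max}(S_n(m))\le b(k),\ \operatorname{rank}Z_{nk}=k\}. \tag{2.6}$$

For a point estimand the rank requirement in (2.6) is dropped. Each ceiling equals 1 if its set is empty.²

**ASSUMPTION F:** (i) $\Gamma_n$ is a point estimand. (ii) $\kappa_n\to\infty$, and $\kappa_n\le\kappa_{bn}$ for $n$ large. (iii) For some distribution $F$ on $\mathcal X$ and every $k$, $Z_{nk}'Z_{nk}/n\to\int Z_kZ_k'\,dF$. (iv) For every $k$ and $c\in R^k$, $\int(c'Z_k)^2dF=0$ implies $c'Z_k(x_i)=0$ for all $i$. (v) Each $z_s$ is bounded on $\mathcal X$.

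**ASSUMPTION G:** (i) $\kappa_n\to\infty$, and $\kappa_n\le\kappa^*_{bn}$ for $n$ large. (ii) $\lambda_{\min}(Z_{nk}'Z_{nk})\to\infty$ for every $k$. (iii) Each $z_s$ is bounded on $\mathcal X$. (iv) $\limsup_n\lambda_{\max}(\gamma_{nk}'\gamma_{nk})<\infty$ for every $k$.

**THEOREM 1** (Andrews):

*(a) Under Assumptions A–C,* $A_n(\Gamma_n(\hat g)-E\Gamma_n(\hat g))\xrightarrow{d}N(0,I_v)$.

*(b) Under Assumptions A–D,* $A_n(\Gamma_n(\hat g)-\Gamma_n(g))\xrightarrow{d}N(0,I_v)$.

*(c) Under Assumptions A–D, the following are equivalent: Assumption E;* $\Gamma_n(\hat g)-\Gamma_n(g)\to0$ *in* $L^2$*; and* $\Gamma_n(\hat g)-\Gamma_n(g)\to0$ *in probability.*

*(d) If Assumption F holds, so do Assumptions C and E.*

*(e) If Assumption G holds, so do Assumptions C and E.*

**COMMENTS:** 1. Inequality (A.3) of the Appendix replaces Andrews' two proofs that $V_n$ is nonsingular, his passage to a full rank submatrix of $Z$, and his bound on $\lambda_{\max}(Z'Z)$. It also reduces his three treatments of the functional of the approximation error to one. See his equations (A.1), (A.2), and (A.8)–(A.10), and the text following them.

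2. The proof of part (d) uses only F(i) and F(ii), and that of part (e) uses only G(i). Andrews' equations (A.13), (A.15), and (A.16), and his reduction for singular limits, are therefore not needed for the theorem. The role of the remaining conditions is explained by Proposition 1 below.

### 2.3. Discussion of the Assumptions

Andrews treats (M) as an additional condition that permits the weaker rate in D(ii). The proof below shows that it is usually automatic.

**COROLLARY 1:** *Suppose Assumptions A–C hold and $\sum_{i\le n}\|Z_{k_0}(x_i)\|^2=O(n)$, with $k_0$ as in B(iii). (It is enough that $z_1,\dots,z_{k_0}$ be bounded.) Then (M) holds, and Theorem 1(b) and (c) remain true with Assumption D replaced by*

$$n^{1/2}\inf_{\theta\in R^{\kappa_n}}\|g-Z_{\kappa_n}'\theta\|_q\to0. \tag{2.7}$$

The corollary covers trigonometric, Fourier flexible form, and polynomial series on bounded sets. Under Assumptions A–C, therefore, the weaker smoothness requirement in each of Andrews' (2.21) and (2.22) always applies, and his modified ceiling (2.18) is unnecessary.

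Next, one may ask whether any sequence $\kappa_n$ satisfies F(ii) or G(i). Theorem 1 makes no such claim, but Andrews establishes it in the course of his proof. For completeness we record the fact and give his argument in condensed form.

**PROPOSITION 1:** *Under F(i) and F(iii)–(v), $\kappa_{bn}\to\infty$. Under G(ii)–(iv), $\kappa^*_{bn}\to\infty$.*

Finally, we note two points of reading. First, the threshold for "$n$ large" in B(ii) does not depend on $f$. This is how Andrews describes and uses the condition.

Second, Andrews states the proviso "$z_s(x_j)\ne0$ for some $s$" in C(iii) and F(i), but does not repeat it when he drops the rank requirement from (2.6). We include it there too. This affects only the case in which every series function vanishes at $x_j$, so that the estimator is identically zero and B(iii) fails. If the rank requirement is dropped in that case as well, our proof of part (e) still gives C(i), C(ii), and E. Assumption C(iii) can then be false, so the proviso cannot be avoided.³

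## APPENDIX

We use the following two standard results (Billingsley (1995, Theorems 27.2 and 29.4)).

*Lindeberg's theorem.* For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent with mean zero and variances summing to one. If $\sum_iE\xi_{ni}^21(|\xi_{ni}|>\eta)\to0$ for every $\eta>0$, then $\sum_i\xi_{ni}\xrightarrow{d}N(0,1)$.

*The Cramér–Wold device.* If $u'T_n\xrightarrow{d}N(0,1)$ for every unit vector $u\in R^v$, then $T_n\xrightarrow{d}N(0,I_v)$.

**PROOF OF THEOREM 1:** Throughout, $n$ is large and $e_i$ is the $i$-th coordinate vector of $R^n$. If $P$ is an orthogonal projection, then $P_{ii}=\|Pe_i\|^2$, and $w_i=(Pe_i)'w$ for $w$ in its range. By the Cauchy–Schwarz inequality and its case of equality,

$$h_n(k)=\max\{w_i^2:\ i\le n,\ \|w\|\le1,\ w\text{ in the column space of }Z_{nk}\}. \tag{A.1}$$

In particular, $h_n(k)$ is non-decreasing in $k$.

For parts (a)–(c), let $W=Z(Z'Z)^+\gamma$. Then $\Gamma_n(\hat g)=W'Y$, $S_n(\kappa_n)=W'W$, and

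$$\underline\sigma^2\,W'W\le V_n=W'\Omega W\le\bar\sigma^2\,W'W. \tag{A.2}$$

By C(iii), the columns of $\gamma$ lie in the range of $Z'$: either that range is $R^{\kappa_n}$, or $\gamma=Z'e_j$. Since $Z'Z(Z'Z)^+$ is the projection onto this range, $Z'W=\gamma$. The first $k_0$ rows of this identity and B(iii) give, for a constant $c>0$,

$$c\|t\|\le\|\gamma_{nk_0}t\|=\|Z_{nk_0}'Wt\|\le\|Z_{nk_0}\|\,\|Wt\|\qquad\forall t\in R^v. \tag{A.3}$$

Hence $W$ has rank $v$, and $V_n$ is nonsingular by (A.2).

*Part (a).* Let $u\in R^v$ be a non-random unit vector, which may depend on $n$, and put $w=WA_nu$. Then $w'\Omega w=1$, so $\|w\|\le1/\underline\sigma$. By (A.1) and C(ii), $m_n=\max_i|w_i|\le h_n(\kappa_n)^{1/2}/\underline\sigma\to0$. Thus A(iii) gives, for every $\eta>0$,

$$\sum_{i\le n}w_i^2EU_i^21(|w_iU_i|>\eta)\le\underline\sigma^{-2}\sup_iEU_i^21(|U_i|>\eta/m_n)\to0 .$$

By Lindeberg's theorem,⁴

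$$u'A_n(\Gamma_n(\hat g)-E\Gamma_n(\hat g))=w'U\xrightarrow{d}N(0,1). \tag{A.4}$$

The Cramér–Wold device yields (a).

*Part (b).* Assumption D(i) implies D(ii). Indeed, under D(i) we have $\|Z_{nk_0}\|\le(nk_0)^{1/2}\zeta(k_0)$ with $\zeta(k_0)<\infty$, so (A.3) gives (M) and $\zeta(k_0)>0$. Since $k^{1/2}\zeta(k)\ge\zeta(k_0)$ for $k\ge k_0$, it follows that $\delta_k\to0$.

Assume D(ii), then, and let $r=g-Z_{\kappa_n}'\theta_{\kappa_n}$. By (M) and $\kappa^{-1}(\kappa_n)\ge n$, there is a constant $C_2$ such that

$$\|t\|\le C_2n^{1/2}\|Wt\|\quad\forall t\in R^v,\qquad\text{and}\qquad n^{1/2}\|r\|_q\to0. \tag{A.5}$$

Because $W'Z=\gamma'$, the bias $B_n=W'g(X)-\Gamma_n(g)$ equals $W'r(X)-\Gamma_n(r)$. Using B(ii), $\|r(X)\|\le n^{1/2}\|r\|_q$, and (A.5) with $t=A_nu$, we obtain

$$|u'A_nB_n|\le\|w\|\,\|r(X)\|+\|A_nu\|\,\|\Gamma_n(r)\|\le\frac{1+C_1C_2}{\underline\sigma}\,n^{1/2}\|r\|_q\to0. \tag{A.6}$$

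The bound does not depend on $u$. So $A_nB_n\to0$, and (b) follows from (a).

*Part (c).* Let $\Delta_n=\Gamma_n(\hat g)-\Gamma_n(g)$ and $\lambda_n=\lambda_{\max}(V_n)$. By (A.2), Assumption E holds if and only if $\lambda_n\to0$. In that case

$$E\|\Delta_n\|^2=\operatorname{tr}V_n+\|B_n\|^2\le\lambda_n(v+\|A_nB_n\|^2)\to0,$$

and convergence in $L^2$ implies convergence in probability. Conversely, let $u$ be a unit eigenvector of $V_n$ for $\lambda_n$. By (A.4) and (A.6),

$$\lambda_n^{-1/2}u'\Delta_n=u'A_n\Delta_n\xrightarrow{d}N(0,1).$$

If $\Delta_n\xrightarrow{p}0$, the left side tends to zero in probability along any subsequence on which $\lambda_n$ is bounded away from zero. No such subsequence can exist, so $\lambda_n\to0$.

*Parts (d) and (e).* Let $K_n$ be $\kappa_{bn}$ under F and $\kappa^*_{bn}$ under G. By hypothesis $K_n\ge\kappa_n\to\infty$, which includes C(i). In particular $K_n>1$, so the set defining $K_n$ is non-empty and contains $K_n$. By monotonicity,

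$$h_n(\kappa_n)\le h_n(K_n)\le b(K_n)\to0,$$

which is C(ii).

For a point estimand, C(iii) holds by definition, and $\gamma=Z'e_j$ gives $S_n(\kappa_n)\le h_n(\kappa_n)\to0$. For any other estimand, G is in force. Then (2.6) shows that $\lambda_{\max}(S_n(\kappa_n))\le b(K_n)\to0$, and that the columns of $Z$, being among those of $Z_{nK_n}$, are linearly independent. Thus C(iii) and E hold. ∎

**PROOF OF COROLLARY 1:** Since $\|Z_{nk_0}\|^2=O(n)$, (A.3) gives (M). Choose $\theta$ so that $r=g-Z_{\kappa_n}'\theta$ has norm within $1/n$ of the infimum in (2.7). Then (A.5) holds, and Assumption D was used only to obtain (A.5). ∎

**PROOF OF PROPOSITION 1:** It is enough to show that each fixed $k$ belongs to the relevant set for $n$ large. Under G(ii) and (iii), $Z_{nk}$ eventually has rank $k$, and

$$h_n(k)\le\sup_{x\in\mathcal X}\|Z_k(x)\|^2/\lambda_{\min}(Z_{nk}'Z_{nk})\to0. \tag{A.7}$$

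By G(ii) and (iv), $\lambda_{\max}(S_n(m))\le\lambda_{\max}(\gamma_{nm}'\gamma_{nm})/\lambda_{\min}(Z_{nm}'Z_{nm})\to0$ for each $m\le k$. This proves the second claim.

For the first, choose a maximal subfamily of $z_1,\dots,z_k$ whose sequences $(z_s(x_i))_{i\ge1}$ are linearly independent. If it is empty, $h_n(k)=0$. Otherwise it spans the column space of $Z_{nk}$ for every $n$, and its limit matrix in F(iii) is positive definite by F(iv). By F(v), the bound (A.7) applied to the subfamily gives $h_n(k)\to0$. ∎

## FOOTNOTES

¹ References to Andrews' assumptions, theorems, comments, and equations follow the revised discussion paper, cited here as Andrews (1988).

² The maxima are finite for $n$ large in the cases where they are used. The rank requirement forces $k\le n$. For a point estimand, $Z_{nk}\ne0$ when $n\ge j$ and $k\ge s$, so that $h_n(k)\ge1/n>b(k)$ for all large $k$.

³ Let $\mathcal X=\{1,2,\dots\}$, $x_i=i$, $\Gamma_n(f)=f(1)$, and $b(k)=1/k$. Label the integers $2,3,\dots$ by writing $m+1$ copies of the block $(1,\dots,m)$ for $m=1,2,\dots$ in turn. Let $z_s$ be the indicator of label $s$. Then $z_s(x_1)=0$ for all $s$, and G(ii)–(iv) hold. For $n\ge2$ take $\kappa_n=\kappa^*_{bn}$, computed without the rank requirement. This diverges by (A.7), so G(i) holds. If $n$ is the last integer before label $k\ge2$ first appears, each smaller label has occurred at least $k$ times. Hence $h_n(k)\le1/k$ and $\kappa_n\ge k$, while column $k$ of $Z$ is zero. Both alternatives in C(iii) fail.

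⁴ This step can also be checked directly. Comparing the characteristic functions of $w_jU_j$ and $N(0,w_j^2\sigma_j^2)$ by second order Taylor expansion, and summing over $j$, gives
$$|Ee^{\mathrm i\tau w'U}-e^{-\tau^2/2}|\le\tau^2\underline\sigma^{-2}\Big\{\sup_jE\big[U_j^2\min(1,|\tau|m_n|U_j|)\big]+\tau^2m_n^2\bar\sigma^4\Big\}.$$
For each real $\tau$, the right side tends to zero by A(ii), A(iii), and $m_n\to0$.
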